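# Private Final Models from Forged Training Histories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most training pipelines publish one model and keep the path that led to it secret. For convex losses, this secrecy provably improves privacy. For general non-convex losses it brings no improvement in the worst case. The likelihood of the final model would show whether a particular run is safe, but it is generally intractable.

In this paper, we show that the ability to forge training histories can replace that likelihood. We give a privacy test that runs once, after training, and walks among histories that end in the same model. The tested learner is (ε, δ)-differentially private for every loss and every dataset, without clipping, at a data overhead of 1/ε times logarithmic factors. For noisy SGD, one fixed forger makes the test pass whenever the final model resists membership inference, given enough time. Polynomial time suffices whenever a polynomially bounded deformation of the trajectory witnesses this resistance, and the algorithm need not know the deformation. In particular, leave-one-out stability gives a noise requirement independent of the number of steps, with no convexity. Passing every safe learner in polynomial time is impossible unless SZK = BPP.

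## 1 Introduction

Bao et al. [4] proposed to base private deep learning on plausible deniability: a developer should be able to point to other data that would have produced the same model. Their algorithm, PD-SGD, enforces this for one noisy gradient at a time, for any loss and without clipping. Its guarantee for the trained model comes from composition. That guarantee degrades with the number of steps, and it charges for iterates that their threat model keeps hidden. They leave stronger guarantees for the whole run to future work.

Two obstacles prevent us from treating the final model directly. First, some non-convex losses make the last iterate reveal as much as the whole trajectory [3], so any improvement must depend on the instance. Second, a likelihood-ratio test would need the density of the final model, which is an integral over all trajectories.

This paper introduces the *forging test*, which avoids both. We train once on a random part of the data. We then hold the model fixed and run a reversible random walk over its *explanations*, each consisting of a training set and a history that ends in that model. The model is released if the walk keeps replacing every training record. Privacy does not require the walk to mix, and the density of the model is never computed or estimated.

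In summary, the test is differentially private for every learner and every forger (Theorem 1). It passes whenever every attack that depends only weakly on the hidden history fails (Theorem 2). For noisy SGD, a Metropolis forger reaches the true leakage of the final model as its budget grows (Theorem 3). In polynomial time, it matches every bounded deformation of the trajectory (Theorems 4 and 5). This extends the form of the convex last-iterate bound of [2] to stable runs on non-convex losses (Corollary 1). For arbitrary programs, an untrusted search procedure can act as the forger (Theorem 6), and some computational restriction is unavoidable (Theorem 7).

## 2 Background & Related works

**Differential privacy.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) [13] if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record.

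**Hidden iterates.** For convex losses, hiding the iterates amplifies privacy [14]. The privacy loss stays bounded over time under strong convexity [10] or on a bounded domain [2]. Bounds without convexity exist under global assumptions on the gradients and the domain [9]. In these results, privacy itself rests on the assumptions. In ours, assumptions affect only whether the model is released.

**Data-dependent guarantees.** Per-instance analyses [26, 28] bound the leakage on the dataset at hand but do not give DP. Propose-test-release [12] converts such bounds into DP if they can be tested privately [22]. The generic test of Ghazi et al. [15] compares output distributions on $n^{\Theta(\log(1/\delta)/\varepsilon)}$ subsets. Wrappers for real-valued black-box statistics are studied in [8, 20, 24]. Those wrappers do not draw privacy from the randomness of the learner.

**Deniability and forging.** Privacy tests that count alternative explanations are due to Bindschaedler et al. [6]. Bao et al. [4] apply them to gradients, and we borrow their ceiling on the passing probability. Thudi et al. [25] introduced the forging of SGD histories, and Kong et al. [19] used it to contest membership claims; see also [29]. These works do not derive DP from forging.

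**Techniques.** Besag and Clifford [5] showed that reversible chains give valid significance tests without mixing. Our SGD forger combines simulated tempering [21] with Monte Carlo sampling of paths [11]. Its analysis uses a Dirichlet-form argument in the spirit of [18]. The controls in Theorem 5 are infinitesimal versions of the shifts in [1, 2, 14], an idea that goes back to Bismut [7]. Theorem 6 uses isolation by hashing [16, 27].

## 3 Plausible Deniability for the Final Model

### 3.1 Pools and Histories

We arrange the dataset as an $n\times m$ table $D$, called the *pool*. Neighboring pools differ in one cell. A *selection* $v\in[m]^n$ picks one cell in each row and gives a training set $S_v$. If the cells are i.i.d., then $S_v$ is an ordinary i.i.d. sample of size $n$.

A *learner* maps a training set $S$ to a random pair $(\omega,y)$, where $y$ is the model and $\omega$ is the hidden *history*. We write $P_S(\omega,y)$ for their joint density with respect to a fixed product measure. For noisy SGD, $\omega$ lists the intermediate iterates, and $P_S$ is an explicit product of Gaussian densities.

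### 3.2 Relationship to Membership Inference

Consider the following game. The pool may be fixed or random.

```
Game G: Final-Model Membership Inference
1: Sample v ∈ [m]^n, r ∈ [n] and c ∈ [m] \ {v_r} uniformly
2: v' ← v with entry r set to c;   S_0 ← S_v;   S_1 ← S_v'
3: Sample a bit b, then (ω, y) from P_{S_b}
4: The adversary receives (D, v, v', y) and guesses b
```

Let $\Pi_b$ be the law of the transcript $x=(D,v,v',b,\omega,y)$ given $b$. Put $\Pi=\Pi_0+\Pi_1$, a measure of mass 2. An *attack* is a measurable function $g(x)\in[0,1]$, read as the probability of guessing $b=0$. Its true and false positive rates are the expectations $\Pi_0(g)$ and $\Pi_1(g)$. An attack is *legal* if it depends only on $(D,v,v',y)$.

**Definition 1.** *For $\alpha\ge1$ and $\gamma>0$, the learner is $(\alpha,\gamma)$-secure on $D$ if $\Pi_0(g)\le\alpha\,\Pi_1(g)+\gamma$ for every legal attack.*

This condition averages over records and training sets, and it says nothing about other pools. Any $(\ln\alpha,\gamma)$-DP learner satisfies it. We will need $\gamma$ somewhat below $1/n$. Such a requirement is unavoidable, since publishing the first training record is $(1,1/n)$-secure.

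### 3.3 Forgers & Forging Criterion

**Definition 2.** *A forger assigns to each $(S_0,S_1,y)$ a Markov kernel $F$ on pairs $(b,\omega)$ that is reversible with respect to $P_{S_b}(\omega,y)$. It has no other access to the pool, and exchanging $S_0$ with $S_1$ only exchanges the labels $b$.*

A forger proposes a new history for the same model, possibly on the other training set. Reversibility can be enforced by a Metropolis correction, which needs only the joint density. The kernel acts as a self-adjoint operator on $L^2(\Pi)$, with Dirichlet form

$$\mathcal E(g)=\langle g,(I-F)g\rangle=\tfrac12\iint\big(g(x)-g(x')\big)^2F(x,dx')\,\Pi(dx).$$

**Definition 3.** *The learner is $(\alpha,\gamma,R)$-forgeable on $D$ if every attack, legal or not, satisfies*

$$\Pi_0(g)\le\alpha\,\Pi_1(g)+\gamma+R\,\mathcal E(g).\tag{1}$$

An attack may now look at the secret $(b,\omega)$, but it is penalized when the forger can change its answer. Legal attacks pay no penalty, so forgeability implies security. The next lemma gives two converses. Let $\hat g$ denote the conditional expectation of $g$ given $(D,v,v',y)$ under $\Pi$.

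**Lemma 1.** *Suppose the learner is $(\alpha,\gamma)$-secure on $D$.*

*(i) Suppose every $g\in L^2(\Pi)$ with $\mathcal E(g)=0$ equals $\hat g$. Then for each $\gamma'>\gamma$, the learner is $(\alpha,\gamma',R)$-forgeable for some finite $R$.*

*(ii) Suppose $\|g-\hat g\|^2\le C(\mathcal E(g)+c_0)$ for every attack. Then the learner is $(\alpha,2\gamma+Rc_0,R)$-forgeable with $R=\alpha^2C/(2\gamma)$.*

## 4 The Forging Test

### 4.1 Walking over Explanations

Fix a model $y$. An *explanation* is a pair $\xi=(v,\omega)$, and we weight explanations by

$$\pi_y(d\xi)=m^{-n}P_{S_v}(\omega,y)\,d\omega .$$

Let $L=(I+F)/2$ be the lazy forger, and let $T\ge1$ be a forging budget. One step of the *walk* from $(v,\omega)$ proceeds as follows.

1. Choose $r$, $c$ and $v'$ as in Game G.
2. Run $T$ steps of $L$ for $(S_v,S_{v'},y)$, starting at $(0,\omega)$ and ending at $(b,\omega')$.
3. Move to $(v,\omega')$ if $b=0$, and to $(v',\omega')$ if $b=1$.

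Each pair $\{v,v'\}$ is chosen with the same probability $p_0=1/(n(m-1))$ from either end. The walk is therefore reversible with respect to $\pi_y$.

### 4.2 Privacy Testing

Fix integers $k\ge2$ and $\ell\ge1$, and put $s=n\ell$. The walk *stalls* at time $t\ge s$ if some row selects the same cell at all times $t-s,\dots,t$. A stall points to a record that the forger has been unable to explain away. The test runs a Poisson number of walks of random lengths and fails if any of them stalls.

### 4.3 Algorithm

Given $\varepsilon,\delta,\beta,\psi\in(0,1)$ and $\alpha\ge1$, set

$$k=\Big\lceil\ln\frac{2e}{\delta}\Big\rceil,\quad \ell=\Big\lceil6\alpha\ln\frac{3\alpha k^2n^2}{\beta}\Big\rceil,\quad m=1+\Big\lceil\frac{2k^2\ell}{\psi\varepsilon}\Big\rceil,\quad \gamma_\star=\frac{\beta}{6k^2n\ell}.\tag{2}$$

```
Algorithm 1: Training with the Forging Test
Input: pool D, learner, forger, budget T, parameters (k, ℓ, ψ)
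1: Sample v ∈ [m]^n uniformly and train on S_v, obtaining (ω, y)
2: repeat Poisson(k) times, independently:
3:     Sample a length uniformly from {0, ..., ks − 1}
4:     Run the walk from (v, ω) for that many steps
5:     if it stalls then return ⊥
6: return y with probability 1 − ψ, and ⊥ otherwise
```

### 4.4 Algorithmic Complexity

The test makes at most $k^2n\ell T/2$ calls to the forger in expectation. For constant $\alpha,\beta,\psi$ and $\delta\le1/2$, the pool is larger than the training set by the factor

$$m=O\big(\varepsilon^{-1}\log^2(1/\delta)\,\log(nk)\big).$$

This factor depends on neither the dimension of the model nor the length of training.

### 4.5 Privacy-Utility Tradeoff

**Theorem 1 (Privacy).** *For every learner, every forger and every $T$, Algorithm 1 with parameters (2) is $(\varepsilon,\delta)$-DP.*

**Theorem 2 (Utility).** *If the learner is $(\alpha,\gamma_\star,R)$-forgeable on $D$ and $T\ge6R$, then the probability that some walk stalls is at most $\beta$.*

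When the conclusion of Theorem 2 holds, we say that the test *passes on $D$*. The model is then released with probability at least $1-\beta-\psi$. Conditioned on release, its law is within total variation distance $\beta$ of the untested learner's.

## 5 Instantiations

### 5.1 Setup for Noisy SGD

Let $\theta_0\in\mathbb R^d$ be fixed, and let

$$\theta_{j+1}=\phi_j^S(\theta_j)+\sigma Z_j,\qquad Z_j\sim\mathcal N(0,I_d),\quad 0\le j<K.$$

The update maps $\phi_j^S$ are arbitrary measurable functions. For example, $\phi_j^S$ may be an unclipped gradient step of a non-decomposable loss on a prescribed set of rows. The model is $y=\theta_K$, and the history is $\omega=(\theta_1,\dots,\theta_{K-1})$.

**The Metropolis forger.** For $\lambda\in[0,1]$, the *blended run* uses the maps $\phi_j^\lambda=(1-\lambda)\phi_j^{S_0}+\lambda\phi_j^{S_1}$. Call its density $P_\lambda(\omega,y)$. On the circle $\mathbb R/4\mathbb Z$, call $[-1,0]$ *arc 0* and $[1,2]$ *arc 1*. Let $\lambda(w)$ equal $b$ on arc $b$ and interpolate linearly between the arcs. Given a step size $h>0$, the forger acts on $(b,\omega)$ as follows.

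1. Draw $w$ uniformly from arc $b$.
2. Take Metropolis steps for the density $P_{\lambda(w)}(\omega,y)$, with $y$ fixed. The proposal is $(w+hG_0,\ \omega+h\sigma G)$, where $(G_0,G)$ is standard Gaussian.
3. Stop after the first step that ends with $w$ in an arc. Return that arc's label and the current history.

**Lemma 2.** *This is a forger. On every pool, Algorithm 1 then evaluates $O(k^2n\ell TK)$ update maps in expectation.*

### 5.2 Guarantees for Noisy SGD

**The true leakage.** With enough computation, the test requires only that the final model be secure.

**Theorem 3.** *Take any update maps and any $h>0$. If noisy SGD is $(\alpha,\gamma)$-secure on $D$ with $\gamma<\gamma_\star$, then the test passes on $D$ for all sufficiently large $T$.*

**Polynomial time.** Write $\mathbb E_\lambda$ for the expectation over $(D,v,v')$ and the blended run, and $\mathbb E=\int_0^1\mathbb E_\lambda\,d\lambda$. Along that run, put

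$$A_j=\nabla\phi_j^\lambda(\theta_j),\qquad \kappa_j=\phi_j^{S_1}(\theta_j)-\phi_j^{S_0}(\theta_j).$$

Thus $\kappa_j$ is the direct effect of the swapped record on step $j$. The norm of a sequence of vectors is the Euclidean norm of their concatenation.

For $M\ge1$, training is *$M$-regular* on $D$ if two conditions hold:

- The maps $\phi_j^{S_v}$ are $C^1$ and $M$-Lipschitz.
- For every $\lambda$, we have $\mathbb E_\lambda\|\kappa\|^8\le(M\sigma)^8$.

One should think of $M$ as a large polynomial.

**Definition 4.** *A deformation is a pair of measurable functions of $(D,v,v',\lambda,\omega,y)$: a vector field $u=(u_1,\dots,u_{K-1})$ on histories and a scalar residual $\rho$. We require that, for each bounded measurable $g$ with bounded continuous gradient in $(\lambda,\omega)$, the map $\lambda\mapsto\mathbb E_\lambda g$ is absolutely continuous and*

$$\tfrac{d}{d\lambda}\mathbb E_\lambda g=\mathbb E_\lambda\big[\partial_\lambda g+u\cdot\nabla_\omega g+\rho g\big].\tag{3}$$

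The field $u$ moves the history as the record is swapped, while the model stays fixed. The residual is the change in likelihood that this motion fails to absorb. For smooth and suitably integrable $u$, it is $\rho=\partial_\lambda\ln P_\lambda+\operatorname{div}_\omega(P_\lambda u)/P_\lambda$.

**Theorem 4.** *Let training be $M$-regular on $D$, and put $\gamma_0=\gamma_\star/(3\alpha)$. Suppose some deformation satisfies*

$$\mathbb E\|u\|^2\le M^2\sigma^2\qquad\text{and}\qquad\mathbb E\,(|\rho|-\ln\alpha)_+\le\gamma_0.$$

*Then the test passes on $D$ with*

$$h=\frac{\gamma_0}{2048\,M^3K^2d^2},\qquad T=\Big\lceil\frac{132\,\alpha M^2}{h^2\gamma_0}\Big\rceil.\tag{4}$$

The algorithm receives only $M$. The deformation need not be known or efficiently computable, and the Metropolis chain need not mix.

**A criterion along the trajectory.** A *control* is a sequence $u_0,\dots,u_K$ with $u_0=u_K=0$, in which $u_{j+1}$ is a function of $(D,v,v',\lambda,\theta_0,\dots,\theta_j)$. Its cost is

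$$V(u)=\sum_{j=0}^{K-1}\|A_ju_j+\kappa_j-u_{j+1}\|^2 .$$

**Theorem 5.** *Let training be $M$-regular on $D$. Take $\alpha=e$, $\gamma_0=\gamma_\star/(3e)$ and $\gamma_1=(\gamma_0/(6M^2))^2$. Suppose some control satisfies*

$$\|u\|\le M\sigma\qquad\text{and}\qquad 2\ln(2/\gamma_0)\,V(u)\le\sigma^2$$

*with probability at least $1-\gamma_1$ under $\mathbb E$. Then the test passes on $D$ with parameters (4).*

The control $u=0$ has cost $\sum_j\|\kappa_j\|^2$, which is the usual composition bound. To do better, consider the linearized leave-one-out displacement

$$\Delta_0=0,\qquad\Delta_{j+1}=A_j\Delta_j+\kappa_j .$$

It is the derivative of the iterate with respect to $\lambda$ when the noise is held fixed.

**Corollary 1 (Stability suffices).** *Take $M,\alpha,\gamma_0,\gamma_1$ as in Theorem 5. Let $\bar\Delta\ge\bar\kappa>0$ and $\tau=\lceil\bar\Delta/\bar\kappa\rceil\le K$. Suppose that, with probability at least $1-\gamma_1$, we have $\|\Delta\|\le M\sigma$ and*

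$$\|\Delta_{j+1}\|\le\bar\Delta,\quad\|\kappa_j\|\le\bar\kappa\qquad\text{for }K-\tau\le j<K.$$

*Then the test passes on $D$ with parameters (4), provided that*

$$\sigma^2\ge16\ln(2/\gamma_0)\,\bar\Delta\,\bar\kappa.\tag{5}$$

Condition (5) involves neither $K$ nor $d$. It has the form of the convex bound of Altschuler and Talwar [2], with the diameter of the domain replaced by the realized displacement. Before the last $\tau$ steps, the displacement may grow by any polynomial factor, as it can when the run leaves a saddle point. If the hypotheses fail, the algorithm remains private.

The cost in Theorem 5 is exact for linear dynamics. Suppose the maps are affine with linear parts that do not depend on $S$. Put $\Phi_j=A_{K-1}\cdots A_{j+1}$ and $\Sigma=\sum_j\Phi_j\Phi_j^\top$. The only constraint on the terms $r_j=A_ju_j+\kappa_j-u_{j+1}$ is $\sum_j\Phi_jr_j=\Delta_K$. Least squares gives $\min V=\Delta_K^\top\Sigma^{-1}\Delta_K$. Divided by $\sigma^2$, this is the squared Mahalanobis distance between the two Gaussian laws of the final model.

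### 5.3 Arbitrary Learners

Now let the learner be any program. Its history $\omega\in\{0,1\}^{N-1}$ is its string of uniform coins, which together with $S$ determines $y$. Given $(S_0,S_1,y)$, let $X\subseteq\{0,1\}^N$ be the set of pairs $(b,\omega)$ that produce $y$.

Draw $j$ uniformly from $[N+2]$, and draw a uniform affine map $f:\mathbb F_2^N\to\mathbb F_2^j$. A *solver* receives $(S_0,S_1,y,f,z)$ and tries to return some $x\in X$ with $f(x)=z$. Its *failure rate* is measured with the transcript drawn from $\Pi/2$ and $z=f(b,\omega)$.

**Theorem 6.** *Every solver, however faulty, yields a forger that calls it twice per step. Suppose the learner is $(\alpha,\gamma)$-secure on $D$ with $\gamma=\gamma_\star/3$, and the failure rate is at most $\gamma^2/(16\alpha^2(N+2))$. Then the test passes on $D$ with $T=\lceil48\alpha^2(N+2)/\gamma\rceil$.*

So certifying the true leakage reduces to solving an NP search problem on average. We cannot expect to do without a computational hypothesis.

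**Theorem 7.** *Consider a polynomial-time procedure that is given a circuit for a learner, requests a pool, trains once on a random selection, and returns the model or $\perp$. Suppose it is $(1,1/(10|D|))$-DP for every circuit. Suppose also that it returns the model with probability at least $1/2$ whenever the records are uniform $N$-bit strings and the learner is $(1,2^{-N})$-secure. Then SZK = BPP.*

## 6 Conclusions

Plausible deniability of a trained model can be tested directly, and the test gives worst-case differential privacy. For noisy SGD, this makes the benefit of hidden iterates available for non-convex, unclipped losses.

Several limitations remain. The running time in (4) is a large polynomial, and we have run no experiments. We do not prove that any particular network meets the stability condition. The learner trains on a $1/m$ fraction of the data; similar overheads are necessary for efficient black-box estimation [24]. The test is designed to reject a run that exposes even one record, and it does not repair such a run. Finally, we assume exact real arithmetic and that the running time is not observed.

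## Road Map

- **Appendix A** collects the notation.
- **Appendix B** contains the proofs for the test (B.1–B.3), for noisy SGD (B.4–B.6), and for arbitrary learners (B.7–B.8).

## A Symbols

| Symbol | Meaning | Where |
|---|---|---|
| $D$, $v$, $S_v$ | Pool, selection, training set | Section 3.1 |
| $\omega$, $y$, $P_S$ | History, model, joint density | Section 3.1 |
| $\Pi_0$, $\Pi_1$, $\Pi$ | Laws of the game's transcript and their sum | Section 3.2 |
| $F$, $\mathcal E$ | Forger and its Dirichlet form | Section 3.3 |
| $\xi$, $\pi_y$ | Explanation and its weight | Section 4.1 |
| $L$, $T$, $p_0$ | Lazy forger, budget, probability of proposing a given cell | Section 4.1 |
| $s=n\ell$ | Length of a stall window | Section 4.2 |
| $A_j$, $\kappa_j$, $\Delta_j$ | Jacobian, direct effect, displacement | Section 5.2 |

## B Proofs

### B.1 Proof of Theorem 1

Fix $y$. Let $\zeta\ge s$ be the first stall time of the walk $\xi_0,\xi_1,\dots$, and define

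$$H(\xi)=\tfrac1s\,\mathbb E_\xi\min(\zeta,ks)\in[1,k].$$

A walk whose length is uniform on $\{0,\dots,ks-1\}$ avoids stalling with probability $H(\xi)/k$. By Poisson thinning, all the walks avoid stalling with probability

$$a(\xi)=e^{H(\xi)-k}.$$

Algorithm 1 therefore releases $y$ with density $(1-\psi)z_D(y)$, where $z_D(y)=\int a\,d\pi_y$.

Let $D$ and $D'$ differ in one cell, and let $U$ be the set of explanations that select it. Put $\nu=sp_0=\ell/(m-1)$.

*Explanations outside $U$.* Start the walks for $D$ and $D'$ at the same $\xi\notin U$. They can be coupled to agree until the differing cell is first proposed. This happens within $ks$ steps with probability at most $ksp_0=k\nu$. Hence $|H_D(\xi)-H_{D'}(\xi)|\le k^2\nu$. The weights $\pi_y$ of the two pools coincide outside $U$, so

$$\int_{U^c}a\,d\pi_y\le e^{k^2\nu}z_{D'}(y).\tag{6}$$

Here and below, $a$ and $\pi_y$ refer to $D$.

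*Explanations inside $U$.* Start at $\xi\in U$, and let $t_*$ be the first time outside $U$. If $t_*>s$, then $\zeta=s$. Any stall of the walk restarted at $t_*$ is also a stall of the original walk. The strong Markov property gives

$$H(\xi)\le1+\mathbb E_\xi\big[\mathbf 1\{t_*\le s\}H(\xi_{t_*})\big].$$

By Jensen's inequality,

$$a(\xi)\le e\,\mathbb E_\xi\big[\mathbf 1\{t_*\le s\}a(\xi_{t_*})\big]+e^{1-k}\le e\sum_{t=1}^s\mathbb E_\xi\big[\mathbf 1\{\xi_{t-1}\in U,\ \xi_t\notin U\}\,a(\xi_t)\big]+e^{1-k}.$$

Integrate over $U$, and enlarge the domain of integration on the right to all explanations. By stationarity and reversibility, each of the $s$ terms becomes

$$\int_{U^c}a(\xi)\,\Pr\nolimits_\xi[\xi_1\in U]\,\pi_y(d\xi)\le p_0\int_{U^c}a\,d\pi_y .$$

Let $q_D(y)$ be the total mass of $\pi_y$. It is a probability density in $y$. We have shown that

$$\int_Ua\,d\pi_y\le e\nu\int_{U^c}a\,d\pi_y+e^{1-k}q_D(y).\tag{7}$$

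*Combining the bounds.* Put $\varepsilon_0=2k^2\nu\le\psi\varepsilon$. Since $k\ge2$, we have $1+e\nu\le e^{k^2\nu}$. Also $e^{1-k}\le\delta/2$. So (6) and (7) give

$$z_D(y)\le e^{\varepsilon_0}z_{D'}(y)+\tfrac\delta2\,q_D(y).\tag{8}$$

The same inequality holds with the pools exchanged. Integrating that version shows $\int z_{D'}-\int z_D\le\varepsilon_0+\delta/2$. The ceiling ensures $\Pr_{D'}[\perp]\ge\psi$, so

$$\Pr\nolimits_D[\perp]\le\Pr\nolimits_{D'}[\perp]+\varepsilon_0+\tfrac\delta2\le e^{\varepsilon}\Pr\nolimits_{D'}[\perp]+\tfrac\delta2 .$$

Together with (8), this proves $(\varepsilon,\delta)$-DP. □

### B.2 Proof of Theorem 2

Let $f=L^T\mathbf 1_{b=1}$ be the probability that $T$ lazy steps end at label 1. Define $B=\{f<1/(3\alpha)\}$ and the attack $g=L^T\mathbf 1_B$. Since $L$ is self-adjoint and $\alpha\ge1$,

$$\Pi_0(g)-\alpha\Pi_1(g)=\int_B(1-f-\alpha f)\,d\Pi\ge\tfrac13\Pi(B).$$

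The spectrum of $L$ lies in $[0,1]$, and $I-F=2(I-L)$. Hence

$$\mathcal E(g)\le\sup_{0\le t\le1}2(1-t)t^{2T}\cdot\Pi(B)\le\Pi(B)/T.$$

Substituting into (1) with $T\ge6R$ gives $\Pi(B)\le6\gamma_\star$.

Call a step of the walk *bad* if its starting transcript $(D,v,v',0,\omega,y)$ lies in $B$. The initial pair $(\xi_0,y)$ has law $\pi_y(d\xi)\,dy$, and the walk preserves this law. So every starting transcript has law $\Pi_0$, and each step is bad with probability at most $6\gamma_\star$.

Fix a row and a window of $s$ steps. Given the past, each step is bad or changes that row with probability at least $1/(3\alpha n)$. The window therefore contains neither kind of step with probability at most $e^{-\ell/(3\alpha)}$.

The walks have at most $k^2s/2$ steps in expectation, and no more windows than steps. Their number and lengths are independent of their trajectories. A union bound shows that the stall probability is at most

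$$\tfrac12k^2n\ell\big(6\gamma_\star+ne^{-\ell/(3\alpha)}\big).$$

The first term equals $\beta/2$. The second is at most $\beta/2$, by (2) and the inequality $\ell\le3\alpha e^{\ell/(6\alpha)}$. □

### B.3 Proof of Lemma 1

Put $\chi=\mathbf 1_{b=0}-\alpha\mathbf 1_{b=1}$. Then $\Pi_0(g)-\alpha\Pi_1(g)=\langle g,\chi\rangle$ and $\|\chi\|^2\le2\alpha^2$. For every attack $g$, the attack $\hat g$ is legal, so $\langle g,\hat\chi\rangle=\langle\hat g,\chi\rangle\le\gamma$.

(i) For any integer $t\ge1$,

$$\langle g,\chi\rangle=\langle g,\hat\chi\rangle+\langle g,L^t\chi-\hat\chi\rangle+\langle(I-L^t)g,\chi\rangle .$$

Since $(1-x^t)^2\le t(1-x)$ on $[0,1]$, we have $\|(I-L^t)g\|^2\le t\,\mathcal E(g)/2$. Therefore

$$\langle g,\chi\rangle\le\gamma+\sqrt2\,\|L^t\chi-\hat\chi\|+\alpha\sqrt{t\,\mathcal E(g)} .$$

By the spectral theorem, $L^t\chi$ converges to the projection of $\chi$ onto the invariant functions. By hypothesis, that projection is $\hat\chi$. Choose $t$ so that the middle term is at most $(\gamma'-\gamma)/2$. The last term is at most $(\gamma'-\gamma)/2+R\,\mathcal E(g)$ with $R=\alpha^2t/(2(\gamma'-\gamma))$.

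(ii) We have

$$\langle g,\chi\rangle\le\gamma+\sqrt2\,\alpha\|g-\hat g\|\le2\gamma+\frac{\alpha^2}{2\gamma}\|g-\hat g\|^2 .$$

Now apply the hypothesis. □

### B.4 Proofs of Lemma 2 and Theorem 3

Let $\varpi$ be the measure with density $P_{\lambda(w)}(\omega,y)$ in $(w,\omega,y)$, taken jointly with the law of $(D,v,v')$. It has mass 4. Restricting it to the arcs and forgetting $w$ gives $\Pi$. For each fixed $(S_0,S_1,y)$, its mass is finite because the last transition density is bounded.

*Proof of Lemma 2.* The Metropolis kernel is reversible with respect to $\varpi$. A path that starts and ends in the arcs, and avoids them in between, has the same weight as its reversal. So the first-return kernel is reversible. Drawing $w$ uniformly at the start and forgetting it at the end preserves reversibility. Exchanging $S_0$ and $S_1$ corresponds to the rotation $w\mapsto w+2$.

Kac's lemma [17] states that, for a finite stationary measure, the integral over a set of its expected return time is at most the total mass. The return time is thus almost surely finite, and its integral against $\Pi$ is at most 4.

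In Algorithm 1, the transcript before each lazy step has law $\Pi_0L^t\le\Pi$ for some $t$. Each such step therefore takes at most 4 Metropolis steps in expectation. Each Metropolis step evaluates $O(K)$ update maps. □

*Proof of Theorem 3.* All the densities $P_\lambda$ are positive, and one accepted proposal can land anywhere in either arc. So $F(x,\cdot)$ dominates a measure with an everywhere positive density in $(b,\omega)$. If $\mathcal E(g)=0$, then $g$ is almost everywhere constant in $(b,\omega)$, that is, $g=\hat g$. Apply Lemma 1(i) with $\gamma'=\gamma_\star$, and then Theorem 2. □

### B.5 Proof of Theorem 4

Rescale the iterates so that $\sigma=1$, and fix an attack $g$. We verify (1). Write $x$ for $(w,\omega)$ and $\mathbf G=(G_0,G)$, suppressing $(D,v,v',y)$.

*Step 1: extend the attack.* View $g$ as a function on the arcs. Let $\bar g(x)\in[0,1]$ be its expected value at the first visit of the Metropolis chain to the arcs, counting time zero. If there is no such visit, use the value 0.

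The function $\bar g$ is harmonic off the arcs. On the arcs, the Metropolis operator applied to $\bar g$ equals the first-return operator applied to $g$. The two Dirichlet forms therefore agree:

$$\mathcal E(g)=\tfrac12\int\mathbb E_{\mathbf G}\Big[\mathrm{acc}(x,x+h\mathbf G)\big(\bar g(x+h\mathbf G)-\bar g(x)\big)^2\Big]d\varpi,\tag{9}$$

where $\mathrm{acc}$ is the acceptance probability.

*Step 2: remove the acceptance probability.* Up to a constant, $\ln P_\lambda=-\|Z\|^2/2$, where $Z_j=\theta_{j+1}-\phi_j^\lambda(\theta_j)$. Changing first $w$ and then $\omega$ shows that a proposal moves $Z$ by at most $hW$, where

$$W=|G_0|\,\|\kappa\|+(1+M)\|G\|.$$

If $hW(1+\|Z\|)\le1$, then the log-density drops by at most 1, and $\mathrm{acc}\ge1/e$.

The norm of a standard Gaussian vector of dimension $N$ has $L^8$ norm at most $1.8\sqrt N$. So at each $w$, regularity gives $\|W\|_{L^8}\le5.4M\sqrt{Kd}$ and $\|1+\|Z\|\|_{L^8}\le2.8\sqrt{Kd}$. Their product has $L^4$ norm at most $\Gamma=16MKd$. Markov's inequality and (9) now give

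$$Q:=\int\mathbb E_{\mathbf G}\big(\bar g(x+h\mathbf G)-\bar g(x)\big)^2d\varpi\le2e\,\mathcal E(g)+4(h\Gamma)^4.\tag{10}$$

*Step 3: smooth the attack.* Put $\tilde g(x)=\mathbb E_{\mathbf G}\,\bar g(x+h\mathbf G)$. It takes values in $[0,1]$ and has the bounded continuous gradient

$$\nabla\tilde g(x)=h^{-1}\,\mathbb E_{\mathbf G}\big[\mathbf G\,(\bar g(x+h\mathbf G)-\bar g(x))\big].$$

By Jensen's and Bessel's inequalities,

$$\|\tilde g-\bar g\|_{L^2(\varpi)}\le\sqrt Q,\qquad\|\nabla\tilde g\|_{L^2(\varpi)}\le\sqrt Q/h.\tag{11}$$

*Step 4: follow the deformation.* For $w\in[-1,2]$, let $\Psi(w)=\mathbb E_{\lambda(w)}\tilde g(w,\cdot)$. Set $u=0$ and $\rho=0$ outside $[0,1]$. By (3), for almost every $w$,

$$\Psi'(w)\ge-(\ln\alpha)\,\mathbf 1_{[0,1]}(w)\,\Psi(w)-\mathrm{err}(w),$$

where

$$\mathrm{err}(w)=\mathbb E_{\lambda(w)}\Big[(|\rho|-\ln\alpha)_++\big|\partial_w\tilde g+u\cdot\nabla_\omega\tilde g\big|\Big].$$

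By Cauchy–Schwarz and (11),

$$\int_{-1}^2\mathrm{err}\le\gamma_0+\sqrt{3+M^2}\,\sqrt Q/h\le\gamma_0+2M\sqrt Q/h.$$

The derivative of $\alpha^{\lambda(w)}\Psi(w)$ is at least $-\alpha\,\mathrm{err}(w)$. So for $w_0$ in arc 0 and $w_1$ in arc 1,

$$\Psi(w_0)\le\alpha\Psi(w_1)+\alpha\gamma_0+2\alpha M\sqrt Q/h.$$

By (11), the average of $\Psi$ over arc $b$ is within $\sqrt Q$ of $\Pi_b(g)$. Averaging over $w_0$ and $w_1$, and using $M/h\ge1$, we obtain

$$\Pi_0(g)\le\alpha\Pi_1(g)+\alpha\gamma_0+4\alpha M\sqrt Q/h.$$

*Step 5: conclude.* The step size in (4) is $h=\gamma_0/(8M\Gamma^2)$. By (10),

$$\frac{4M\sqrt Q}{h}\le8Mh\Gamma^2+\frac{4M\sqrt{2e\,\mathcal E(g)}}{h}\le2\gamma_0+\frac{8eM^2}{h^2\gamma_0}\,\mathcal E(g).$$

So (1) holds with $\gamma=3\alpha\gamma_0=\gamma_\star$ and $R=22\alpha M^2/(h^2\gamma_0)$. The budget in (4) is at least $6R$, and Theorem 2 applies. □

### B.6 Proofs of Theorem 5 and Corollary 1

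*Proof of Theorem 5.* Again take $\sigma=1$. Replace $u_j$ by $u_j\mathbf 1\{\sum_{i\le j}\|u_i\|^2\le M^2\}$. The result is a control that always has $\|u\|\le M$. It is unchanged on the event in the hypothesis.

Direct differentiation gives

$$\partial_\lambda\ln P_\lambda=\sum_j\langle Z_j,\kappa_j\rangle,\qquad\nabla_{\theta_j}\ln P_\lambda=A_j^\top Z_j-Z_{j-1}.$$

Both are square-integrable by regularity. For $g$ as in Definition 4, Fubini's theorem shows that $\mathbb E_\lambda g$ is absolutely continuous, with derivative $\mathbb E_\lambda[\partial_\lambda g+g\,\partial_\lambda\ln P_\lambda]$.

The vector $u_j$ does not depend on $\theta_j$, and $P_\lambda$ has Gaussian decay in $\theta_j$. Integration by parts in $\theta_j$ therefore gives

$$\mathbb E_\lambda\big[u_j\cdot\nabla_{\theta_j}g+g\,u_j\cdot\nabla_{\theta_j}\ln P_\lambda\big]=0.$$

Adding these identities for $1\le j<K$ proves (3) with

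$$\rho=\sum_{j=0}^{K-1}\big\langle Z_j,\ A_ju_j+\kappa_j-u_{j+1}\big\rangle .$$

Each coefficient of $Z_j$ is determined before $Z_j$ is drawn. Hence $\mathbb E\rho^2=\mathbb EV$, and $\mathbb E\exp(t\rho-t^2V/2)=1$ for all real $t$. Since $\sqrt V\le(M+1)\|u\|+\|\kappa\|$, the first identity gives $\|\rho\|_{L^2}\le3M^2$.

Put $\mu^2=1/(2\ln(2/\gamma_0))\le1/2$. The second identity gives $\Pr[|\rho|>t,\ V\le\mu^2]\le2e^{-t^2/(2\mu^2)}$. By hypothesis, $\Pr[V>\mu^2]\le\gamma_1$. Thus

$$\mathbb E(|\rho|-1)_+\le\int_1^\infty2e^{-t^2/(2\mu^2)}dt+3M^2\sqrt{\gamma_1}\le2\mu^2e^{-1/(2\mu^2)}+\frac{\gamma_0}2\le\gamma_0 .$$

Theorem 4 applies with $\alpha=e$. □

*Proof of Corollary 1.* Take the control $u_j=c_j\Delta_j$, where $c_j=\min(1,(K-j)/\tau)$. Then $\|u\|\le\|\Delta\|$, and

$$A_ju_j+\kappa_j-u_{j+1}=(c_j-c_{j+1})\Delta_{j+1}+(1-c_j)\kappa_j .$$

This vanishes for $j<K-\tau$. On the assumed event, each of the other $\tau$ terms has norm at most $\bar\Delta/\tau+\bar\kappa\le2\bar\kappa$. Since $\tau\le2\bar\Delta/\bar\kappa$, we get $V\le4\tau\bar\kappa^2\le8\bar\Delta\bar\kappa$. Condition (5) then gives the hypothesis of Theorem 5. □

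### B.7 Proof of Theorem 6

*The forger.* First exchange the two labels with probability $1/2$, and undo the exchange at the end. This provides the symmetry in Definition 2. Since $\Pi$ is invariant under the exchange, the analysis below applies to both outcomes.

Draw $j$, $f$ and the solver's coins. From $x\in X$, call the solver on $z=f(x)$ and on $z=f(x)\oplus e_1$, using the same coins. Here $e_1$ is the first basis vector. Move to the second answer $x'$ if the first answer is $x$ and $x'$ is a valid solution. Otherwise stay at $x$. Validity is checked by running the learner.

If $x$ moves to $x'$, then the same random choices move $x'$ to $x$. The kernel is thus a mixture of involutions of $X$, whatever the solver does. It is reversible because $P_{S_b}(\omega,y)$ is constant on $X$.

*The Dirichlet form.* Call distinct $x,x'\in X$ *matched* if $f(x')=f(x)\oplus e_1$ and no other element of $X$ takes either value.

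With probability $1/(N+2)$, the length $j$ satisfies $4|X|\le2^j<8|X|$. A uniform affine map over $\mathbb F_2$ is 3-wise independent. For this $j$, a given pair is therefore matched with probability at least

$$2^{-j}\big(1-2|X|2^{-j}\big)\ge\frac1{16|X|}.$$

The forger exchanges a matched pair unless the solver fails on $f(x)$ or on $f(x')$. Let $\gamma'$ be the failure rate. Matched pairs are disjoint and $\Pi$ has mass 2, so these failures have total mass at most $4\gamma'$. For every attack $g$, it follows that

$$2\mathcal E(g)\ge\frac1{16(N+2)}\int\frac1{|X|}\sum_{x'\in X}\big(g(x)-g(x')\big)^2\,d\Pi-4\gamma'=\frac{\|g-\hat g\|^2}{8(N+2)}-4\gamma'.$$

Lemma 1(ii) applies with $C=16(N+2)$ and $c_0=2\gamma'$. It gives $R=8\alpha^2(N+2)/\gamma$ and $Rc_0\le\gamma$. The learner is therefore $(\alpha,\gamma_\star,R)$-forgeable, and Theorem 2 completes the proof. □

### B.8 Proof of Theorem 7

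We use the completeness and polarization theorems of Sahai and Vadhan [23]. Any instance of length $N$ of a problem in SZK can be mapped in polynomial time to two sampling circuits $C_0,C_1$. Depending on the answer, their total variation distance is at most $2^{-2N}$ or at least $1-2^{-2N}$.

Take $n=1$. On a record $x\in\{0,1\}^N$, let the learner output independent samples from $C_{x_1},\dots,C_{x_N}$. Run the procedure on a pool of independent uniform records.

If the circuits are close, then the output laws of any two records are within $N2^{-2N}\le2^{-N}$ in total variation. The learner is $(1,2^{-N})$-secure, so the model is released with probability at least $1/2$.

If the circuits are far, then some decoder recovers the selected record from the model except with probability $N2^{-2N}$. Fix a cell and replace its record by an independent copy. The decoded output then equals the original record with probability at most $2^{-N}$. By DP, it does so before the replacement with probability at most $e2^{-N}+1/(10|D|)$. Summing over the polynomially many cells bounds the release probability by $1/10+o(1)$.

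Repeating the procedure a constant number of times distinguishes the two cases. Hence SZK = BPP. □
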